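# How Much Can Mean Shift Certify? Sharp Bounds for Contrastive Learning under Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to judge whether a contrastively trained encoder will survive a change of domain is to measure how far its class means move. Alvandi and Rezaei (2025) proposed that the downstream loss grows at most linearly in this *mean shift*. We determine what mean shift guarantees when the test points come from the shifted classes and nothing else is assumed about them. For the encoder itself, zero mean shift is compatible with nearly chance-level error. After one fixed, label-free transformation, a mean shift $\epsilon$ guarantees error at most twice the pretraining error at margin $\gamma$, plus $\epsilon^{2\gamma/(1+\gamma)-o(1)}$, in every dimension. When the margin error vanishes, the exponent becomes $\frac4\pi\arctan\sqrt\gamma$. We find the exact exponent in every intermediate regime. No bounded Hilbert-space representation and no downstream classifier can improve it, even with access to all labels. For the hinge contrastive loss, the best exponent is of the order of the temperature. With $C$ latent classes, a linear law can be restored with slope of order $\sqrt C$, and no smaller power of $C$ works at all temperatures.

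## 1 Introduction

Contrastively pretrained encoders are routinely used on data unlike their training data. A simple way to describe such a change is to record how far the means move in feature space. Distances between mean embeddings serve as training objectives in domain adaptation (Long et al., 2015) and as acceptance tests in test-time adaptation (Khazem and Serouis, 2026).

When there is no shift, the latent class model of Saunshi et al. (2019) bounds the error of the mean classifier by the contrastive loss; see Li et al. (2026) for recent developments. Guarantees across domains usually place both domains in the pretraining data (Shen et al., 2022; HaoChen et al., 2022) or assume a Wasserstein bound on the shift (for example, Mahbub and Biswas, 2026). Alvandi and Rezaei (2025) ask for a guarantee that uses only means. They describe a shifted class by the displacement of its mean, and a novel class by the distance from its mean to the convex hull of the pretraining means. They state a penalty linear in these quantities and observe a roughly linear trend in experiments.

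Their proof, however, shifts the weights of the classifier while still drawing test points from the pretraining classes. It leaves open whether means control the error on downstream inputs. General comparison inequalities do not settle this. For arbitrary compactly supported laws in $\mathbb R^d$, a distance between bounded mean embeddings can control the Wasserstein distance only with an exponent $O(1/d)$ (Vayer and Gribonval, 2023).

We reduce the question to a one-dimensional moment problem and solve that problem with potential theory. Several ingredients are known:

- Majorizing a loss by a function in a kernel space is the principle of kernel robust optimization (Zhu et al., 2021).
- Shalev-Shwartz et al. (2011) approximate margin classifiers with power-series kernels, and Klivans and Servedio (2008) exploit the square-root saving of one-sided Chebyshev approximation. Dimension-free exponents can be extracted from such constructions, but not the sharp ones.
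- Our lower bounds use symmetry in the manner of Daniely et al. (2014) and Linial and Shraibman (2009).
- Treating a moment-type linear program by duality and complex analysis follows Polyanskiy et al. (2017).

Our contributions are the following. (i) We find the exact exponent with which mean shift controls downstream error, as a function of the margin and the pretraining error. One fixed transformation attains it, and the converse holds for all representations. (ii) We prove a contrastive generalization bound on shifted test data, and show that its best exponent is of the order of the temperature. (iii) We identify the price of a linear law when there are finitely many classes. (iv) We extend the guarantee to novel classes and to pseudo-classes obtained by clustering.

## 2 Background

**Contrastive learning.** Latent classes $c\sim\rho$ have distributions $D_c$ on $\mathcal X$, with marginal $D$. An encoder is a map $f:\mathcal X\to\mathbb R^d$ with $\|f(x)\|\le1$. Let $\ell\ge0$ be convex and nonincreasing with $\ell(0)=1$, such as the hinge loss $(1-v)_+$. At temperature $\theta>0$,
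$$L_{\rm un}(f)=\mathbb E\,\ell\big(f(x)^\top(f(x^+)-f(x^-))/\theta\big),$$
where $c^+,c^-\sim\rho$ are independent, $x,x^+\sim D_{c^+}$ and $x^-\sim D_{c^-}$. A norm bound $R$ without a temperature corresponds to $\theta=R^{-2}$.

Let $\tau=\Pr(c^+=c^-)<1$, and let $L^{\ne}_{\rm un}$ be the loss conditioned on $c^+\ne c^-$. By Jensen's inequality the loss conditioned on $c^+=c^-$ is at least $1$. Hence $L^{\ne}_{\rm un}\le(L_{\rm un}-\tau)/(1-\tau)$.

**Downstream tasks.** Each class has an arbitrary downstream distribution $D'_c$. Write $\mu_c=\mathbb E_{D_c}f$ and $\mu'_c=\mathbb E_{D'_c}f$. The average error of the downstream mean classifier is
$$\operatorname{err}(f)=\Pr\big(f(x)^\top(\mu'_{c^+}-\mu'_{c^-})\le0\ \big|\ c^+\ne c^-\big),\qquad x\sim D'_{c^+}.$$
The Bayes error of the balanced task $\{c,c'\}$ is $\frac12(1-\mathrm{TV}(D'_c,D'_{c'}))$. No classifier does better, even with raw inputs and unlimited labels. We write $\operatorname{err}^*$ for its average over $c^+\ne c^-$.

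## 3 Method and Framework

**Measuring shift by means.** A *feature map* is any map $g$ from $\mathcal X$ to the unit ball of a Hilbert space. Its mean shift between two distributions, and its average mean shift, are
$$\Delta_g(P,Q)=\|\mathbb E_Pg-\mathbb E_Qg\|,\qquad \bar\Delta_g=\mathbb E\big[\Delta_g(D_{c^+},D'_{c^+})\mid c^+\ne c^-\big].$$
Alvandi and Rezaei take $g=f$, which does not suffice. Let $f(x)=x$ on $[-1,1]$ and $t=\sqrt{\theta/2}<1$. Writing $\delta_x$ for a point mass, take two classes with
$$D_\pm=\delta_{\pm t},\qquad D'_\pm=(1-t)\delta_0+t\delta_{\pm1}.$$
Both the hinge loss $L^{\ne}_{\rm un}(f)$ and $\bar\Delta_f$ vanish, yet $\operatorname{err}^*=(1-t)/2$.

**The lifted encoder.** Write $1-\sqrt{1-t}=\sum_{k\ge1}a_kt^k$. Then $\sum_k a_k=1$, $a_1=\frac12$, and
$$a_k=\frac1{2k}\binom{2k-2}{k-1}4^{1-k}\ge\frac1{2k^2}.$$
Define the feature map
$$f^\sharp(x)=\big(\sqrt{a_k}\,f(x)^{\otimes k}\big)_{k\ge1}.$$
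It requires no data. For unit-norm encoders, $\sqrt2\,\Delta_{f^\sharp}(P,Q)^2$ is the energy distance between the two laws of $f(x)$ (Sejdinovic et al., 2013). We use $f^\sharp$ only to measure shift, and classifiers remain linear in $f$.

**The exponent.** For a margin $\gamma\in(0,1)$ and $h\in(0,1]$, put $r=\frac{1-\gamma}{1+\gamma}$ and $b=1-h$, and define
$$\Psi(\gamma,h)=\frac2\pi\int_r^1\sqrt{\frac{(y^2-b^2)_+}{1-y^2}}\,\frac{dy}y,\qquad \beta(\gamma)=\frac{2\gamma}{1+\gamma}.$$
The parameter $h$ will express the pretraining error as a power $\epsilon^h$ of the mean shift. For $b<\xi\le1$, differentiation verifies that
$$\int_\xi^1\sqrt{\frac{y^2-b^2}{1-y^2}}\,\frac{dy}y=\arctan v-b\arctan(bv),\qquad v=\sqrt{\frac{1-\xi^2}{\xi^2-b^2}}.\tag{1}$$
The right side tends to $\pi h/2$ as $\xi\downarrow b$. This gives the following regimes.

| Pretraining error $\epsilon^h$ | Exponent $\Psi(\gamma,h)$ |
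|---|---|
| $h\le\beta(\gamma)$ | $h$ |
| $h>\beta(\gamma)$ | strictly between $\beta(\gamma)$ and $h$ |
| $h=1$ | $\frac2\pi\arccos r=\frac4\pi\arctan\sqrt\gamma$ |

The last value is the classical Beurling–Nevanlinna harmonic measure for a slit disc (Ransford, 1995). The integrand defining $\Psi$ is at most $(1-y^2)^{-1/2}$, so $\Psi$ is locally Lipschitz in $\gamma$, uniformly in $h$.

## 4 Guaranteed Binary Classification under Shift

### 4.1 Upper Bound Using the Margin

In the main theorem, $P$ is a pretraining class, $Q$ is its downstream version, and $w$ is a linear classifier that should be positive on both.

**Theorem 4.1.** *Fix $\gamma\in(0,1)$. Let $f$ be any encoder, let $\|w\|\le1$, and suppose $\Delta_{f^\sharp}(P,Q)\le\epsilon$. Let $\eta=P(w^\top f<\gamma)$ be the margin error.*

*(a) If $0<\epsilon\le1/e$ and $\eta\le\epsilon^h$ with $h\in(0,1]$, then*
$$Q(w^\top f\le0)\le K\,\epsilon^{\Psi(\gamma,h)}\log^{16}(1/\epsilon).$$

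*(b) For every $0<\alpha<\beta(\gamma)$,*
$$Q(w^\top f\le0)\le2\eta+K\epsilon^\alpha.$$

*The constant $K$ depends only on $\gamma$ in (a), and only on $\gamma$ and $\alpha$ in (b).*

The proof uses three lemmas. Let $\mathbb D$ be the open unit disc in $\mathbb C$.

**Lemma 4.2.** *Let $p(t)=\sum_k p_kt^k$ have real coefficients and be holomorphic near $\overline{\mathbb D}$. For $\|w\|\le1$,*
$$\big|\mathbb E_Q\,p(w^\top f)-\mathbb E_P\,p(w^\top f)\big|\le\sqrt2\,\max_{|t|=1}|p'(t)|\cdot\Delta_{f^\sharp}(P,Q).$$

*Proof.* We have $p(w^\top f)=p_0+\langle V,f^\sharp\rangle$ with $V=(p_kw^{\otimes k}/\sqrt{a_k})_{k\ge1}$. By Parseval's identity, $\|V\|^2\le2\sum_kk^2p_k^2\le2\max_{|t|=1}|p'(t)|^2$. Apply Cauchy–Schwarz. ∎

The next lemma describes how large an analytic function can be when it is constrained on $[\gamma,1]$, on $[-1,1]$ and on the disc. Both the upper and the lower bound rest on it.

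**Lemma 4.3.** *For $\gamma\in(0,1)$ and $h\in(0,1]$ there is a continuous subharmonic function $u:\mathbb D\to[0,1]$, with $u(\bar z)=u(z)$, such that:*

1. *$u=0$ on $[\gamma,1)$, $u\le h$ on $(-1,1)$, and $u(0)=\Psi(\gamma,h)$.*
2. *$|u(z)-u(z')|\le9s^{-1}|z-z'|^{1/2}$ whenever $|z|,|z'|\le1-s$.*
3. *If $\Lambda>0$ and a polynomial $p$ satisfies $|p|\le1$ on $[\gamma,1]$, $|p|\le e^{\Lambda h}$ on $[-1,1]$ and $|p|\le e^\Lambda$ on $\mathbb D$, then $|p(0)|\le e^{\Lambda\Psi(\gamma,h)}$.*

**Lemma 4.4.** *There is an absolute constant $K_1\ge1$ with the following property. Let $u$ be as above, $0<s\le\frac18$, $\Lambda\ge1$ and $\varrho=(s/\Lambda)^2$. Then some holomorphic $q$ on $\mathbb D$, real on $(-1,1)$, satisfies $q\ge\frac12$ on $[0,\varrho^2/K_1]$ and*
$$|q(z)|^2\le K_1\varrho^{-2}e^{\Lambda(u(z)-u(0))}\qquad\text{for }|z|\le1-2s.$$

Lemmas 4.3 and 4.4 are proved in Appendix A.

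*Proof of Theorem 4.1.* Put $\Lambda=\log(1/\epsilon)$. By enlarging $K$ we may assume that $\Lambda$ exceeds any prescribed constant. The case $\epsilon=0$ of (b) follows by a limit.

We build a smooth step function from $q$. Take $0<s\le\gamma/8$ and $h\in(0,1]$, and set $\gamma'=\gamma-4s$ and $\Psi'=\Psi(\gamma',h)$. Let $u$ and $q$ be given by the lemmas for $(\gamma',h)$.

The map $z(t)=(1-3s)t-s$ sends $\overline{\mathbb D}$ into $\{|z|\le1-2s\}$ and $[\gamma,1]$ into $[\gamma',1)$. It vanishes at a point $t_0\in[s,2s]$. For $0\le\lambda\le\varrho^{-4}$ define
$$\kappa(t)=q(z(t))^2e^{-\lambda(t-t_0)^2},\qquad Z=\int_0^1\kappa,\qquad p(t)=\frac1Z\int_t^1\kappa.$$
On $[-1,1]$, the function $p$ is nonnegative and nonincreasing, with $p(0)=1$. Lemma 4.2 therefore gives
$$Q(w^\top f\le0)\le\mathbb E_Q\,p(w^\top f)\le p(\gamma)+\eta\,p(-1)+\sqrt2\,\epsilon\max_{|t|=1}|p'(t)|.\tag{2}$$

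On $[t_0,t_0+\varrho^2/K_1]$ we have $\kappa\ge1/(4e)$, so $Z\ge\varrho^2/(4eK_1)$. Put $A=4eK_1^2(\Lambda/s)^8$. For $|t|\le1$, Lemma 4.4 yields
$$|p'(t)|\le A\,\epsilon^{\Psi'-u(z(t))}\,\big|e^{-\lambda(t-t_0)^2}\big|.$$
We use this on $[\gamma,1]$, on $[-1,0]$ and on the unit circle, where $u(z(t))$ is at most $0$, $h$ and $1$ respectively. It gives
$$p(\gamma)\le A\epsilon^{\Psi'},\qquad p(-1)\le1+Ae^{-\lambda s^2}\epsilon^{\Psi'-h},\qquad \max_{|t|=1}|p'(t)|\le Ae^\lambda\epsilon^{\Psi'-1}.$$
Substituting into (2),
$$Q(w^\top f\le0)\le\eta\big(1+Ae^{-\lambda s^2}\epsilon^{\Psi'-h}\big)+3Ae^\lambda\epsilon^{\Psi'}.\tag{3}$$

For (a), choose $s=1/\Lambda$ and $\lambda=0$. Since $\eta\le\epsilon^h\le\epsilon^{\Psi'}$, the right side of (3) is at most $5A\epsilon^{\Psi'}$. Here $A=O(\Lambda^{16})$, and $\Lambda(\Psi(\gamma,h)-\Psi')$ is bounded by a constant depending only on $\gamma$.

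For (b), fix $s$ so small that $\beta(\gamma')>\alpha$, and choose $h=\beta(\gamma')$. Then $\Psi'=h$. Take $\lambda=s^{-2}\log A$, which is at most $\varrho^{-4}$ for large $\Lambda$. The right side of (3) becomes $2\eta+3A^{1+s^{-2}}\epsilon^h$. Since $A$ is polynomial in $\Lambda$ and $h>\alpha$, the last term is at most $K\epsilon^\alpha$. ∎

### 4.2 Price of Measuring Only Means

A feature map adapted to the data might be expected to beat $f^\sharp$. In the worst case it does not, even if it is chosen after seeing the classes and the shift.

**Theorem 4.5.** *Fix $\gamma\in(0,1)$. There is $K$ such that the following holds for all $h\in(0,1]$ and $0<\epsilon\le1/K$. There are a finite latent class model with uniform $\rho$, a unit-norm encoder $f$, downstream distributions, and a partition of the classes into pairs, such that:*

1. *For each class $c$ with partner $c'$, the unit vector $w$ along $\mu_c-\mu_{c'}$ satisfies $D_c(w^\top f<\gamma)\le\epsilon^h$.*
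2. *For every feature map $g$, in at least half of the pairs both classes satisfy $\Delta_g(D_c,D'_c)\le\epsilon$.*
3. *Every pair has downstream Bayes error at least $\epsilon^{\Psi(\gamma,h)}/K$.*

*For $h=1$, the margin error in item 1 can be taken to be zero.*

We use the *cube model*. Inputs and classes both range over $\{\pm1\}^d$, $\rho$ is uniform, and $f(x)=x/\sqrt d$. Given a law $\nu$ on $[-1,1]$, define $D_c^\nu$ by drawing $t\sim\nu$ and then independent coordinates with $\mathbb E[x_i\mid t]=tc_i$. Write $m_k(\nu)=\int t^k\,d\nu$.

**Lemma 4.6.** *If $D_c=D_c^\nu$ and $D'_c=D_c^{\nu'}$, then every feature map satisfies*
$$\mathbb E_c\,\Delta_g(D_c,D'_c)^2\le\max_{k\le d}\big(m_k(\nu)-m_k(\nu')\big)^2.$$
*Moreover, every binary task has downstream Bayes error at least $\nu'(\{0\})/2$.*

*Proof.* For $\chi_S(x)=\prod_{i\in S}x_i$ we have $\mathbb E_{D_c^\nu}\chi_S=m_{|S|}(\nu)\chi_S(c)$. Expand $g=\sum_S\hat g(S)\chi_S$. By orthogonality in $c$, the left side equals
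$$\sum_S\|\hat g(S)\|^2\big(m_{|S|}(\nu)-m_{|S|}(\nu')\big)^2,$$
and $\sum_S\|\hat g(S)\|^2\le1$. For the second claim, $t=0$ produces the uniform distribution in every class. ∎

**Lemma 4.7.** *For $\gamma,\epsilon\in(0,1)$, $h\in(0,1]$ and $d\ge1$, there are laws $\nu,\nu'$ on $[-1,1]$ whose moments up to order $d$ differ by at most $\epsilon/2$, and such that*
$$\nu(\{1\})\ge\tfrac34,\qquad\nu([-1,\gamma))\le\tfrac14\epsilon^h,\qquad\nu'(\{0\})\ge\tfrac14\epsilon^{\Psi(\gamma,h)}.$$

*Proof.* Put $\omega=\epsilon^{\Psi(\gamma,h)}$. Give the real polynomials of degree at most $d$ the norm
$$\max\Big\{\max_{[\gamma,1]}|p|,\ \ \epsilon^h\max_{[-1,1]}|p|,\ \ \epsilon\sum_k|p_k|\Big\}.$$
Since $|p|\le\sum_k|p_k|$ on $\mathbb D$, Lemma 4.3(3) shows that the functional $p\mapsto\omega p(0)$ has norm at most $1$.

By the Hahn–Banach and Riesz representation theorems, there are signed measures $\sigma_1$ on $[\gamma,1]$ and $\sigma_2$ on $[-1,1]$, and numbers $e_0,\dots,e_d$, with
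$$\omega p(0)=\int p\,d\sigma_1+\int p\,d\sigma_2+\sum_ke_kp_k,\qquad\|\sigma_1\|+\epsilon^{-h}\|\sigma_2\|+\epsilon^{-1}\max_k|e_k|\le1.$$
Using positive and negative parts, set
$$\nu=\tfrac14(\sigma_1^++\sigma_2^+)+a\delta_1,\qquad\nu'=\tfrac14(\omega\delta_0+\sigma_1^-+\sigma_2^-)+a'\delta_1,$$
where $a\ge\frac34$ and $a'\ge\frac12$ make the total masses $1$. Taking $p=t^k$ gives $m_k(\nu')-m_k(\nu)=e_k/4+a'-a$. The case $k=0$ gives $a'-a=-e_0/4$, so all these differences are at most $\epsilon/2$ in absolute value. ∎

*Proof of Theorem 4.5.* Let $\Lambda=\log(1/\epsilon)$ and $d=\lceil4\Lambda^3\rceil$. Apply Lemma 4.7 with margin $\gamma+1/\Lambda$, and use the resulting laws in the cube model. Pair $c$ with $-c$.

Since $m_1(\nu)\ge\frac12$, we have $w=c/\sqrt d$. Given $t$, the score $w^\top f(x)$ is an average of $d$ independent signs with mean $t$. By Hoeffding's inequality, the margin error is at most $\epsilon^h/4+e^{-d/(2\Lambda^2)}\le\epsilon^h$. This proves item 1.

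By Lemma 4.6 and Markov's inequality, at most a quarter of the classes have $\Delta_g>\epsilon$. This proves item 2. Item 3 follows from Lemma 4.6 and the Lipschitz property of $\Psi$.

For $h=1$, run the construction with $\epsilon/3$ and then condition $D_c$ on $w^\top f\ge\gamma$. This moves the mean of any feature map by at most $2\epsilon/3$. By symmetry, $\mu_c$ remains a positive multiple of $c$. ∎

**Discussion.** Theorems 4.1 and 4.5 match up to a power of $\log(1/\epsilon)$. The best worst-case guarantee that mean shift can provide is therefore $\epsilon^{\Psi(\gamma,h)+o(1)}$.

The threshold $\beta(\gamma)$ in Theorem 4.1(b) is also optimal. For $h>\beta(\gamma)$ we have $\epsilon^h=o(\epsilon^{\Psi(\gamma,h)})$, so any bound $K(\eta+\epsilon^\alpha)$ needs $\alpha\le\Psi(\gamma,h)$. Letting $h\downarrow\beta(\gamma)$ gives $\alpha\le\beta(\gamma)$. At margin $\frac12$, the optimal exponent is $\frac23$ for bounds of this form, and about $0.78$ when the margin error is zero. Both tend to $1$ as $\gamma\to1$.

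The optimality of $f^\sharp$ has a simple explanation. It controls every moment of the score, because
$$\big|\mathbb E_P(w^\top f)^k-\mathbb E_Q(w^\top f)^k\big|\le\sqrt2\,k\,\|w\|^k\,\Delta_{f^\sharp}(P,Q).$$
In the cube model the score concentrates at $t$, and by Lemma 4.6 no feature map detects more than the moments of $t$.

## 5 Guarantees from the Contrastive Loss

We now return to average tasks with independently drawn classes. Call a bound on $\operatorname{err}^*$ *achievable* if, for every finite model with uniform $\rho$ and every encoder $f$, some feature map $g$ makes it valid for all downstream distributions.

### 5.1 Any Number of Latent Classes

**Theorem 5.1.** *(a) Let $\gamma\in(0,1)$ satisfy $\ell(2\gamma/\theta)>0$, and let $0<\alpha<\beta(\gamma)$. For every model, encoder and shift,*
$$\operatorname{err}(f)\le\frac{2}{\ell(2\gamma/\theta)}\,L^{\ne}_{\rm un}(f)+K\,\bar\Delta_{f^\sharp}^{\,\alpha},$$
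*where $K$ depends only on $\gamma$ and $\alpha$.*

*(b) Let $\ell$ be the hinge loss and $\theta\in(0,1)$. A bound $K\big(L^{\ne}_{\rm un}(f)+\bar\Delta_g^\alpha\big)$ is achievable for some $K$ if $0<\alpha<\frac{2\theta}{2+\theta}$. It is achievable for no $K$ if $\alpha>\frac{4\theta}{1+3\theta}$.*

In particular, for the hinge loss with $\theta<1$, no linear law holds uniformly in the number of classes.

*Proof.* Choose $\gamma'<\gamma$ with $\alpha<\beta(\gamma')$. Fix $c^+\ne c^-$, and let $\epsilon$ be the sum of their two mean shifts under $f^\sharp$. Put $w=(\mu'_{c^+}-\mu'_{c^-})/2$ and $w_0=(\mu_{c^+}-\mu_{c^-})/2$. Then $\|w\|\le1$, and $\|w-w_0\|\le\epsilon$ because $a_1=\frac12$.

If $\epsilon\le\gamma-\gamma'$, Markov's inequality gives
$$D_{c^+}(w^\top f<\gamma')\le D_{c^+}(w_0^\top f<\gamma)\le\frac{\mathbb E_{D_{c^+}}\,\ell(2w_0^\top f/\theta)}{\ell(2\gamma/\theta)}.$$
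By Jensen's inequality, as in Saunshi et al. (2019), the numerator is at most the contrastive loss given $(c^+,c^-)$. Apply Theorem 4.1(b) at margin $\gamma'$. If instead $\epsilon>\gamma-\gamma'$, then $K\epsilon^\alpha\ge1$ for a suitable $K$. Averaging over pairs and using concavity of $\epsilon^\alpha$ proves (a).

The first claim of (b) follows by taking $\gamma$ close to $\theta/2$ from below. The second is proved in Appendix B. ∎

Part (a) holds for all encoders simultaneously, so it combines with any generalization bound for pretraining. If the learned encoder satisfies $L_{\rm un}(\hat f)\le L_{\rm un}(f)+\mathit{Gen}_M$, as in Lemma 4.2 of Saunshi et al. (2019), then
$$\operatorname{err}(\hat f)\le\frac2{\ell(2\gamma/\theta)}\cdot\frac{L_{\rm un}(f)-\tau+\mathit{Gen}_M}{1-\tau}+K\,\bar\Delta_{\hat f^\sharp}^{\,\alpha}.$$
For uniform $\rho$, a union bound extends this to $(k+1)$-way tasks at the cost of a factor $k$.

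### 5.2 Finitely Many Latent Classes

A linear law becomes possible if its slope may grow with the number of classes. Let $\ell_{\max}=\ell(-2/\theta)$, and define $g(x)\in L^2(D\otimes D)$ by
$$g(x)(y,y')=\ell\big(f(x)^\top(f(y)-f(y'))/\theta\big)/\ell_{\max}.$$
This feature map uses only unlabeled pretraining data.

**Theorem 5.2.** *Let $\rho$ be uniform on $C\ge2$ classes.*

*(a) For this $g$, and with $x\sim D'_{c^+}$,*
$$\mathbb E\big[\ell\big(f(x)^\top(\mu_{c^+}-\mu_{c^-})/\theta\big)\ \big|\ c^+\ne c^-\big]\le L^{\ne}_{\rm un}(f)+\ell_{\max}\sqrt{2C}\,\bar\Delta_g.$$

*(b) For the hinge loss and every $a<\frac12$, there is a temperature at which no bound $K\big(L^{\ne}_{\rm un}(f)+C^a\bar\Delta_g\big)$ is achievable with $K$ independent of $C$.*

*Proof.* Let $\psi_c$ be the density of $D_c\otimes\frac1{C-1}\sum_{c'\ne c}D_{c'}$ with respect to $D\otimes D$. It is at most $C^2/(C-1)\le2C$ and integrates to $1$, so $\|\psi_c\|^2\le2C$.

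By Jensen's inequality, the left side of (a) is at most $\ell_{\max}\mathbb E_c\langle\psi_c,\mathbb E_{D'_c}g\rangle$. With $D_c$ in place of $D'_c$, this expression equals $L^{\ne}_{\rm un}(f)$. Cauchy–Schwarz bounds the difference. Part (b) is proved in Appendix B. ∎

## 6 Further Analysis

**Novel classes and the convex hull.** Theorem 4.1 does not require $Q$ to correspond to a pretraining class. Applied to any mixture $P=\sum_c\lambda_cD_c$, it gives, for $0<\alpha<\beta(\gamma)$,
$$Q(w^\top f\le0)\le2\sum_c\lambda_c\,D_c(w^\top f<\gamma)+K\Big\|\mathbb E_Qf^\sharp-\sum_c\lambda_c\,\mathbb E_{D_c}f^\sharp\Big\|^\alpha.$$
When $\lambda$ gives the nearest point of the convex hull, the last norm is the residual proposed by Alvandi and Rezaei, computed for $f^\sharp$.

**Unknown pretraining labels.** The reference $P$ need not be a true class either. Theorem 4.1 is deterministic, so $P$ may be the empirical distribution of a cluster of unlabeled points. A poor clustering weakens the bound but does not invalidate it. The downstream mean must still be that of the class being evaluated.

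**Concentrated scores.** Suppose $m=\mathbb E_P\,w^\top f>0$. Lemma 4.2 with $p(t)=(1-t/m)^2$ gives
$$Q(w^\top f\le0)\le\frac{\operatorname{Var}_P(w^\top f)+6\,\Delta_{f^\sharp}(P,Q)}{m^2}.$$
So a linear law holds when a class has little variance along the decision direction. This is the directional collapse studied by Luthra et al. (2026).

**A finite random head.** For unit-norm $f$, let $g_n(x)=n^{-1/2}\big(\mathbf 1\{v_i^\top f(x)+b_i>0\}\big)_{i\le n}$, with independent standard Gaussian weights and biases. In terms of $t=f(x)^\top f(x')$, its expected kernel is the arc-cosine kernel (Cho and Saul, 2009)
$$\frac14+\frac1{2\pi}\arcsin\frac{1+t}2.$$
All its Taylor coefficients are positive. Its derivative is $\frac1{2\pi}(1-t)^{-1/2}(3+t)^{-1/2}$, so they are of order $k^{-3/2}$, like $a_k$. Hence $\Delta_{f^\sharp}^2\le K\,\mathbb E\Delta_{g_n}^2$ for an absolute $K$.

For $P,Q$ independent of the weights, $\Delta_{g_n}^2$ is an average of $n$ independent variables in $[0,1]$. The multiplicative Chernoff bound gives, with probability at least $1-e^{-y}$,
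$$\Delta_{f^\sharp}(P,Q)^2\le K\big(2\Delta_{g_n}(P,Q)^2+8y/n\big).$$
One untrained layer of width $O(\epsilon^{-2})$ can therefore replace $f^\sharp$ at shift level $\epsilon$, in any dimension.

## 7 Conclusion and future works

Mean shift controls downstream error under otherwise arbitrary changes of distribution, provided it is measured after a fixed nonlinear transformation. The control is a dimension-free power law with optimal exponent $\Psi(\gamma,h)$. Linear laws hold when the label space is small or the scores are concentrated.

Three questions remain. The exponent is exact in terms of margin error and worst-case tasks, but for the hinge contrastive loss on average tasks we determine it only within a factor of four. The union bound for multi-class tasks may not be optimal. Finally, our constants and logarithmic factors are too large for direct numerical use; optimizing $p$ in (2) for a given dataset would give tighter bounds.

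## A The Extremal Function

We use two standard facts (Ransford, 1995). First, a subharmonic function that is bounded above on a bounded domain is nonpositive if its upper limit is nonpositive at all but finitely many boundary points. Second, isolated points are removable for bounded subharmonic functions.

### A.1 Proof of Lemma 4.3

**Step 1 (construction).** The map $\xi=r(1+z)/(1-z)$ takes $\mathbb D$ onto the right half-plane $\mathbb H$, with $0\mapsto r$ and $\gamma\mapsto1$. Let
$$\Omega=\mathbb H\setminus\big((0,b]\cup[1,\infty)\big).$$
If $b=0$, the first slit is empty and $1/b$ below means $\infty$.

Squaring maps $\Omega$ onto $\mathbb C\setminus((-\infty,b^2]\cup[1,\infty))$. Hence the principal root $v=\sqrt{(1-\xi^2)/(\xi^2-b^2)}$ maps $\Omega$ conformally onto $\mathbb H$. Define
$$F=\tfrac2\pi\big(\arctan v-b\arctan(bv)\big),\qquad U=\operatorname{Re}F.$$
By (1) and analytic continuation, $F'(\xi)=-2/(\pi\xi v)$.

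On $\mathbb H$, the function $\frac2\pi\operatorname{Re}\arctan v$ is bounded and harmonic. Its boundary values are $0$ for $|v|<1$ and $1$ for $1<|v|\le\infty$. This determines the boundary values of $U$:

| $\xi$ approaches | limit of $\lvert v\rvert$ | limit of $U$ |
|---|---|---|
| $[1,\infty)$ | below $1$ | $0$ |
| $i\mathbb R\setminus\{0\}$ | between $1$ and $1/b$ | $1$ |
| $(0,b]$ | above $1/b$ | $h$ |

Thus $U$ extends continuously to $\mathbb H$, and $0\le U\le1$ by the maximum principle. It is symmetric under conjugation. By (1), it decreases from $h$ to $0$ on $(b,1)$, and $U(r)=\Psi(\gamma,h)$. Setting $u(z)=U(\xi(z))$ proves item 1.

**Step 2 (subharmonicity).** The function $U$ is harmonic off the slits. Points of $[1,\infty)$ are minima of $U$, so the sub-mean inequality holds there.

As $\xi$ approaches $(0,b)$ from above, $v$ approaches the negative imaginary axis. The upward derivative $\operatorname{Re}(iF')$ then tends locally uniformly to $2/(\pi\xi|v|)>0$. By symmetry, points of $(0,b)$ are local minima, so the sub-mean inequality holds there too. The remaining point $b$ is removable. Hence $U$ and $u$ are subharmonic.

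**Step 3 (regularity).** We have $1-\xi=(1+r)(\gamma-z)/(1-z)$, so $|1-\xi|\ge|z-\gamma|/2$. Since $|1+\xi|\ge1$,
$$|v|^{-2}\le1+|1-\xi^2|^{-1}\le4/|z-\gamma|.$$
Also $|\xi'(z)/\xi|=2/|1-z^2|\le2/(1-|z|)$. Off the slits, therefore,
$$|\nabla u(z)|\le3(1-|z|)^{-1}|z-\gamma|^{-1/2}.$$
The integral of $|z-\gamma|^{-1/2}$ along a segment of length $L$ is at most $2\sqrt{2L}$. This proves item 2 for segments not contained in the real axis, and continuity covers the rest.

**Step 4 (extremality).** For $p$ as in item 3, the function $\log|p|-\Lambda u$ is subharmonic and bounded above on the slit disc $\xi^{-1}(\Omega)$. Its upper limit is nonpositive at every boundary point other than $\pm1$. It is therefore nonpositive on the slit disc, and it is nonpositive on the slits by hypothesis. Evaluate at $0$. ∎

### A.2 Proof of Lemma 4.4

We use the one-dimensional case of the following extension theorem.

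**Theorem A.1** (Ohsawa and Takegoshi, 1987; the constant $\pi$ is due to Błocki, 2013). *If $\varphi$ is subharmonic on $\mathbb D$ and $\varphi(0)>-\infty$, there is a holomorphic $q$ on $\mathbb D$ with $q(0)=1$ and $\int_{\mathbb D}|q|^2e^{-\varphi}\le\pi e^{-\varphi(0)}$, the integral being with respect to area.*

Apply this with $\varphi=\Lambda u$. Let $|z|\le1-2s$. The disc $B$ of radius $\varrho$ about $z$ lies in the disc of radius $1-s$ about $0$. By Lemma 4.3(2), $|\varphi-\varphi(z)|\le9$ on $B$. The sub-mean inequality for $|q|^2$ gives
$$|q(z)|^2\le\frac1{\pi\varrho^2}\int_B|q|^2\le e^9\varrho^{-2}e^{\varphi(z)-\varphi(0)}.$$
Replace $q$ by $\frac12\big(q(z)+\overline{q(\bar z)}\big)$. This preserves the bound and the value $q(0)=1$, and makes $q$ real on $(-1,1)$.

For $|z|\le\varrho$ the bound gives $|q(z)|\le e^9/\varrho$. By Cauchy's estimate, $|q'|\le2e^9/\varrho^2$ for $|z|\le\varrho/2$. The lemma follows with $K_1=4e^9$. ∎

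## B Lower Bounds for the Contrastive Loss

Both proofs use one observation about the cube model. Let $c^+,c^-$ be independent and uniform on $\{\pm1\}^d$, and condition on the values $t,t^+,t^-$ that generate $x,x^+,x^-$. Then
$$f(x)^\top\big(f(x^+)-f(x^-)\big)=\frac1d\sum_{i=1}^dx_i(x_i^+-x_i^-)\tag{4}$$
is an average of independent variables in $[-2,2]$ with mean $tt^+$.

### B.1 Proof of the negative part of Theorem 5.1(b)

Fix $h\in(\beta(\theta),1]$, so that $\Psi=\Psi(\theta,h)<h$. Put $\zeta=\epsilon^h$ and $d=\lceil\zeta^{-4}\rceil$. Let $\nu_0,\nu'_0$ come from Lemma 4.7 with margin $\theta$. Use the cube model with
$$\nu=(1-\zeta)\delta_1+\zeta\nu_0,\qquad\nu'=(1-\zeta)\delta_1+\zeta\nu'_0.$$
By Lemma 4.6, for every feature map $g$,
$$\bar\Delta_g\le\epsilon^{1+h},\qquad\operatorname{err}^*\ge\epsilon^{h+\Psi}/8.$$

The hinge loss $\ell(tt^+/\theta)$ is at most $1+1/\theta$. It vanishes when one of $t,t^+$ equals $1$ and the other is at least $\theta$. This fails with probability at most $\zeta^2+2\zeta\cdot\zeta/4\le2\zeta^2$. By (4), and because $\tau\le\frac12$,
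$$L^{\ne}_{\rm un}(f)\le2L_{\rm un}(f)\le4(1+1/\theta)\zeta^2+\frac4{\theta\sqrt d}=O(\epsilon^{2h}).$$
This is $o(\operatorname{err}^*)$ as $\epsilon\to0$. An achievable bound must therefore have $\alpha\le(h+\Psi)/(1+h)$. Letting $h\downarrow\beta(\theta)$ gives
$$\alpha\le\frac{2\beta(\theta)}{1+\beta(\theta)}=\frac{4\theta}{1+3\theta}.\qquad∎$$

### B.2 Proof of Theorem 5.2(b)

Fix an integer $B\ge2$ with $B^{1/2-a}>42e^{256}$, and put $\theta=1/(4B)$. For $n\ge1$, let $C=B^n$ and $d=512B^2n$.

**Step 1 (the model).** By Chebyshev's extremal inequality, a polynomial of degree at most $n$ satisfies $|p(0)|\le6^n\max_{[2\theta,4\theta]}|p|$. By Hahn–Banach, there is a signed measure $\sigma_0$ on $[2\theta,4\theta]$ with $\|\sigma_0\|\le1$ and $\int p\,d\sigma_0=6^{-n}p(0)$ for these polynomials.

Let $\sigma=6^{-n}\delta_0-\sigma_0$. Its moments $m_k$ vanish for $0\le k\le n$ and satisfy $|m_k|\le B^{-k}$. Complete $7^{-n}\sigma^-$ and $7^{-n}\sigma^+$ to probability measures $\nu$ and $\nu'$ by adding mass at $1$. Since $m_0=0$, we have $\nu'-\nu=7^{-n}\sigma$.

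Draw $c_1,\dots,c_C$ independently and uniformly from $\{\pm1\}^d$. Give class $i$ the pretraining distribution $D^\nu_{c_i}$ and the downstream distribution $D^{\nu'}_{c_i}$. As in Lemma 4.6, $\operatorname{err}^*\ge42^{-n}/2$.

**Step 2 (the contrastive loss).** We have $tt^+\ge2\theta$ except with probability $49^{-n}$. When $tt^+\ge2\theta$, Hoeffding's inequality shows that (4) is below $\theta$ with probability at most $e^{-d\theta^2/8}=e^{-4n}\le49^{-n}$. Over the random choice of classes, therefore,
$$\mathbb E\,L^{\ne}_{\rm un}(f)\le2(1+2/\theta)\,49^{-n}.$$

**Step 3 (the mean shift).** With respect to the uniform measure on the cube, the shift of class $i$ has density $7^{-n}\phi_i$, where $\phi_i=\sum_Sm_{|S|}\chi_S(c_i)\chi_S$. Put $V=e^{512n}$. Then
$$\|\phi_i\|^2=\sum_Sm_{|S|}^2\le(1+B^{-2})^d\le V,\qquad\mathbb E\langle\phi_i,\phi_j\rangle^2=\sum_Sm_{|S|}^4\le V/C^2\quad(i\ne j).$$
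So the off-diagonal part of the Gram matrix $G$ of the $\phi_i$ has expected squared Frobenius norm at most $V$.

By Markov's inequality, some choice of classes makes this squared norm at most $3V$ and also gives $L^{\ne}_{\rm un}(f)\le6(1+2/\theta)49^{-n}$. For that choice, $\|G\|_{\rm op}\le V+\sqrt{3V}\le3V$. Every feature map then satisfies
$$\sum_i\big\|\mathbb E_x[\phi_i(x)g(x)]\big\|^2\le\|G\|_{\rm op}\,\mathbb E_x\|g(x)\|^2\le3V,$$
with $x$ uniform. Hence $\bar\Delta_g\le\sqrt{3V/C}$, and
$$C^a\bar\Delta_g\le\sqrt3\,\big(e^{256}B^{a-1/2}\big)^n=o(42^{-n}).$$
Both terms of the proposed bound are thus $o(\operatorname{err}^*)$ as $n\to\infty$. ∎
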